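# A Sharp Lipschitz Threshold for the Maximum Principle for Semilinear Wave Equations on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattorini and Frankowska proved Pontryagin's maximum principle in Hilbert space, for arbitrary closed targets, under a finite codimension condition along sequences of controls. We determine how large a nonlinearity their conclusion tolerates for the wave equation with unit mass on a closed manifold. The control acts in an open set $\omega$ and takes values in a bounded set whose closed convex hull has interior points. Let $L>0$ be the greatest length of a geodesic arc missing $\omega$, and let the horizon be $T>L$. The principle holds for every nonlinearity in their class, possibly nonlocal and time dependent, whose Lipschitz constant is below an explicit number $K_*$. When $T/L$ is an integer, $K_*=\pi(2/L^2-2/T^2)^{1/2}$. If $L$ is unchanged when $\omega$ is replaced by its closure, the bound is sharp. Above it the principle fails for a point target, both for a linear equation and for an equation whose linearization at the optimal control is exactly controllable. For unitary groups in complex Hilbert spaces and a nonzero control operator, we also give a resolvent condition that is necessary and sufficient for the principle to hold for all Lipschitz constants.

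**Key words.** Maximum principle, Finite codimension, Wave equation, Geometric control condition, Distance to uncontrollability.

## 1. Introduction

Let $E$, $F$ be separable Hilbert spaces, let $A$ be a skew-adjoint operator in $E$ generating the group $S(t)$, and let $B\colon F\to E$ be bounded. The problem studied here is to minimize

$$\int_0^T f_0(t,y(t),u(t))\,dt \tag{1.1}$$

over measurable controls subject to

$$y'=Ay+f(t,y)+Bu,\qquad u(t)\in U,\qquad y(0)=y^0,\qquad y(T)\in Y. \tag{1.2}$$

Solutions are understood in the mild sense. The target $Y$ is closed, $U$ is bounded, and $\overline{\operatorname{conv}}\,U$ has interior points. As in [FF, Section 4], $f$ and $f_0$ are continuous and have strongly continuous Fréchet derivatives in $y$, and the functions and their derivatives are bounded on bounded sets. We write $K=\sup\|\partial_yf\|$ and assume $K<\infty$. These hypotheses are in force throughout.

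An optimal control $\bar u$ with trajectory $\bar y$ *satisfies the maximum principle* if there is a nonzero pair $(\mu,z)$, with $\mu\ge0$ and $z$ in the Clarke normal cone $N_Y(\bar y(T))$, such that the solution of

$$z'(t)=Az(t)-\partial_yf(t,\bar y)^*z(t)-\mu\,\partial_yf_0(t,\bar y,\bar u),\qquad z(T)=z, \tag{1.3}$$

has the following property for almost every $t$:

$$\bar u(t)\ \text{ minimizes }\ \mu f_0(t,\bar y(t),v)+\langle B^*z(t),v\rangle\ \text{ over } v\in U. \tag{1.4}$$

Fattorini and Frankowska [FF] obtain $(\mu,z)$ as a weak limit. They show that it is nonzero if a finite codimension condition holds along every sequence of controls tending fast enough to $\bar u$, and they point to hyperbolic equations as a class where this can sometimes be checked. We ask how far their conclusion extends in that class.

Our main example is

$$\partial_t^2y_1-\Delta y_1+y_1=g(t,y_1,\partial_ty_1)+1_\omega u \tag{1.5}$$

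on a smooth compact connected Riemannian manifold $M$ without boundary, with $\omega$ open. Here $E=H^1(M)\times L^2(M)$ is the real energy space, $F=L^2(\omega)$, and $f=(0,g)$ with $g\colon[0,T]\times E\to L^2(M)$. The map $g$ need not be local in space. Let $L$ be the supremum of the lengths of geodesic arcs missing $\omega$. We assume $0<L<T$, so that the geometric control condition holds and the equation with $g=0$ is exactly controllable [RT], [BLR].

Write $T=nL+\theta$, with $n\ge1$ an integer and $0<\theta\le L$. Given unit vectors $a,b\in\mathbb R^n$, let $\beta$ be the angle between them, and let $\alpha$ be the angle between $(0,b)$ and $(a,0)$ in $\mathbb R^{n+1}$. Define $\Lambda>0$ and $K_*$ by

$$\min_{a,b}\Big\{\sqrt{\alpha^2+\theta^2\Lambda^2}+\sqrt{\beta^2+(L-\theta)^2\Lambda^2}\Big\}=\pi,\qquad K_*=\sqrt2\,\Lambda. \tag{1.6}$$

When $T/L$ is an integer this gives

$$K_*=\pi\sqrt{\frac2{L^2}-\frac2{T^2}}. \tag{1.7}$$

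For the counterexamples we also assume that

$$L \text{ is the supremum of the lengths of geodesic arcs missing } \bar\omega. \tag{1.8}$$

This holds, for instance, if $M\setminus\omega$ is a small closed ball in a flat torus, where $L$ is its diameter. The results for (1.5) are these.

(a) If $K<K_*$, the maximum principle holds for every cost and every closed target (Theorem 5.1).

(b) Under (1.8), it fails for a linear equation with a point target and with $K$ exceeding $K_*$ by as little as we please (Theorem 6.2).

(c) The same is true with a nonlinearity that vanishes to infinite order at the optimal trajectory, so that the linearization there is exactly controllable (Theorem 6.4). Hence the condition along sequences in [FF, Theorem 2.4] cannot be replaced by the condition at $\bar u$ alone.

For general unitary groups in complex spaces, Theorem 3.1 locates the threshold between $(d^2-\pi^2/T^2)_+^{1/2}$ and $d$, where $d$ is defined by a stationary test.

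When $\partial_yf$ is continuous in operator norm and $Y$ is convex, Li and Yong [LY, Chapter 4] need finite codimension only at $\bar u$. The abstract rule in [LLZZ] likewise assumes uniform continuity of the variations. By (c), the strong continuity allowed in [FF] is not enough for such results. In [LLZ], finite codimension for a given linear system is related to observability up to a compact term. It survives small perturbations and compact ones (see [DO]). In particular, bounded potentials do not affect it, although they can destroy observability itself [LiLZ]. We know of no earlier determination of the exact size of the admissible noncompact perturbations, or of an earlier example of type (c).

## 2. Vanishing Multipliers

We use the following consequence of [FF, Theorem 2.1, Lemma 4.2, and (4.7)–(4.20)]. If $\bar u$ is optimal, there are numbers $\delta_n\to0$, controls $u^n$ with $\operatorname{meas}\{u^n\ne\bar u\}\le\delta_n$, and unit vectors $(\mu_n,z_n)$ with $\mu_n\ge0$, such that for almost every $t$

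$$\langle B^*z_n(t),v-u^n(t)\rangle\ge-\delta_n-C\mu_n\qquad(v\in U). \tag{2.1}$$

Here $C$ bounds the spike variations of the cost, and

$$z_n'(t)=Az_n(t)-G_n(t)^*z_n(t),\qquad z_n(T)=z_n,\qquad G_n(t)=\partial_yf(t,y(t,u^n)).$$

Moreover, every weak cluster point of $(\mu_n,z_n)$ has all the properties required in the maximum principle, except that it may be zero.

**Lemma 2.1.** *If an optimal control does not satisfy the maximum principle, there are Lipschitz functions $w_n\colon[0,T]\to E$ such that*

$$\|w_n(t)\|=1,\qquad w_n(t)\to0\ \text{weakly for every } t, \tag{2.2}$$

$$\|w_n'(t)\|\le\|G_n(t)^*S(t)w_n(t)\|\le K\quad\text{a.e.}, \tag{2.3}$$

$$\int_0^T\|B^*S(t)w_n(t)\|^2\,dt\to0. \tag{2.4}$$

**Proof.** We must have $\mu_n\to0$, $\|z_n\|\to1$, and $z_n\to0$ weakly. The trajectories $y(\cdot,u^n)$ converge uniformly to $\bar y$, so $G_n(t)$ converges strongly. By Gronwall's inequality the solution operators of $A+G_n(t)$ converge strongly as well. Therefore $z_n(t)\to0$ weakly for each $t$. Gronwall's inequality also bounds $\|z_n(t)\|$ above and away from zero for large $n$.

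Inequality (2.1) extends to $\overline{\operatorname{conv}}\,U$, which contains a ball with center $v_0$ and radius $r>0$. Thus

$$r\|B^*z_n(t)\|\le\delta_n+C\mu_n+\langle B^*z_n(t),v_0-u^n(t)\rangle .$$

Integrate, replace $u^n$ by $\bar u$ with an error $O(\delta_n)$, and use dominated convergence. It follows that $B^*z_n(\cdot)\to0$ in $L^1$, hence in $L^2$. Take $w_n(t)=S(-t)z_n(t)/\|z_n(t)\|$. Then (2.3) follows from $\|(\zeta/\|\zeta\|)'\|\le\|\zeta'\|/\|\zeta\|$. ∎

## 3. Systems Described by Unitary Groups

In this section $E$ and $F$ are complex and $A$, $B$ are complex linear. Derivatives and the maximum principle refer to the underlying real spaces. Define

$$d=\inf\ \liminf_{n\to\infty}\|(A-i\lambda_n)z_n\|, \tag{3.1}$$

where the infimum is over all real sequences $\lambda_n$ and all sequences of unit vectors $z_n\in D(A)$ such that $z_n\to0$ weakly and $B^*z_n\to0$. If there are none, $d=\infty$.

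This is a version, modulo finite dimensions, of the distance to uncontrollability [E]. The Fourier argument for part (a) below is that of Burq and Zworski [BZ] and Miller [Mi]. The use of a nonclosed range to exclude multipliers is classical (see [LY]).

**Theorem 3.1.** (a) *If $K^2+\pi^2/T^2<d^2$, every optimal control of* (1.1)–(1.2) *satisfies the maximum principle.*

(b) *Let $B\ne0$ and $K_1>d$. For every $T>0$ there is a problem with $f$ linear and independent of $t$, $K<K_1$, and $Y$ a closed subspace, whose unique optimal control does not satisfy the maximum principle.*

*In particular, for $B\ne0$ the principle holds for all problems with the given $A$, $B$, $T$ if and only if $d=\infty$.*

**Proof.** (a) Let $0<d_1<d$. There are a constant $C$ and an orthogonal projection $\Pi$ of finite rank such that

$$d_1^2\|z\|^2\le\|(A-i\lambda)z\|^2+C\|B^*z\|^2+C\|\Pi z\|^2\qquad(z\in D(A),\ \lambda\in\mathbb R). \tag{3.2}$$

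Otherwise, letting $C\to\infty$ and $\Pi$ increase to the identity would contradict (3.1).

Suppose that the principle fails, and take $w_n$ from Lemma 2.1. Put $\chi(t)=\sin(\pi t/T)$, $v_n=\chi S(t)w_n$, and $k_n=S(t)(\chi w_n)'$, all extended by zero outside $[0,T]$. The Fourier transforms satisfy $(i\lambda-A)\hat v_n(\lambda)=\hat k_n(\lambda)$. Since $\|w_n\|=1$, we have $\|k_n\|^2=\chi'^2+\chi^2\|w_n'\|^2$.

Apply (3.2) to $\hat v_n(\lambda)$ and use Plancherel's theorem. The last two terms tend to zero by (2.4) and (2.2), so $d_1^2\le K^2+\pi^2/T^2$. Letting $d_1\to d$ gives a contradiction.

(b) Take a sequence as in (3.1) for which $r_n=(A-i\lambda_n)z_n$ satisfies $\limsup\|r_n\|<K_1$. We may assume that $r_n$ has a weak limit $r$, and that $\lambda_n$ is bounded or $|\lambda_n|\to\infty$. In the first case, testing against $D(A)$ shows that $r=0$. In the second, choose $\varphi_n\in D(A)$ with $\varphi_n\to r$ and $A\varphi_n/\lambda_n\to0$, and add $\varphi_n/(i\lambda_n)$ to $z_n$. This replaces $r_n$ by $r_n-r+o(1)$ and does not increase $\limsup\|r_n\|$. Thus we may assume that $r_n\to0$ weakly. After arbitrarily small further changes, the $\lambda_n$ are distinct and $B^*z_n\ne0$.

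Pass to a subsequence along which $\sum\|B^*z_n\|^2<\infty$ and the off-diagonal entries of the Gram matrices of $\{z_n\}$ and $\{r_n\}$ have small absolute sum. The operators $Xy=(\langle y,z_n\rangle)_n$ and $Ry=(\langle y,r_n\rangle)_n$ map $E$ into $\ell^2$, and $XX^*$ is close to $I$. Hence

$$f(y)=X^*(XX^*)^{-1}Ry$$

has norm less than $K_1$. Along trajectories, $\langle y,z_n\rangle'=i\lambda_n\langle y,z_n\rangle+\langle u,B^*z_n\rangle$. With $y^0=0$ we get $Xy(T)=\mathcal Cu$, where

$$(\mathcal C^*c)(t)=\sum_nc_ne^{i\lambda_n(t-T)}B^*z_n .$$

The operator $\mathcal C^*\colon\ell^2\to C([0,T];F)$ is compact and has infinite rank. Choose $h$ in the closure of its range but not in its range. Let $U$ be the unit ball, $Y=X^{-1}(\ker\mathcal C^*)$, and $f_0=\|u\|^2+\operatorname{Re}\langle h(t),u\rangle$.

The target condition means that $\mathcal Cu=0$, which implies $\int\langle h,u\rangle\,dt=0$. So $\bar u=0$ is the unique optimal control. A multiplier has $z=X^*c$ with $c\perp\ker\mathcal C^*$, and (1.4) gives $\mu h+\mathcal C^*c=0$. This forces $\mu=0$ and $c=0$. ∎

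**Remark 3.2.** Let $A=i\Delta$ and $B=1_\omega$, with $\omega$ open and nonempty. On a compact connected hyperbolic surface, [DJ, Theorem 2] gives, for small $h>0$,

$$\|z\|\le C\|z\|_{L^2(\omega)}+Ch^{-1}\log(1/h)\,\|(h^2\Delta+1)z\| .$$

A sequence in (3.1) with bounded residuals has $\lambda_n\to-\infty$, and the estimate with $h^{-2}=-\lambda_n$ excludes it. Thus $d=\infty$. On the square torus, if $\omega$ misses a strip $I\times\mathbb T$, the functions $\varphi(x_1)e^{inx_2}$ with $\varphi\in C_c^\infty(I)$ show that $d<\infty$.

## 4. An Extremal Problem

The number $\Lambda$ is the least speed, in the limiting sense, of a curve on a unit sphere each of whose coordinates is supported in a time interval shorter than $L$. On the whole line, the translates of one sine arch give speed $\pi/L$. This is a familiar localization device (see [L]). We need the exact answer on $[0,T]$.

The minimum in (1.6) is continuous and strictly increasing in $\Lambda$, tends to infinity, and is at most $\pi/2$ at $\Lambda=0$. So $\Lambda$ is well defined. The maximum of $\sum a_ja_{j+1}$ on the unit sphere of $\mathbb R^n$ is $\cos(\pi/(n+1))$. By the triangle inequality, $\alpha+\beta\ge\pi/(n+1)$, with equality for a suitable pair $a=b$.

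If $\theta=L$, the expression in (1.6) is at least $((\alpha+\beta)^2+L^2\Lambda^2)^{1/2}$, with equality when $a=b$. This proves (1.7). In general the same pair gives $\pi n/(n+1)\le L\Lambda$, while clearly $L\Lambda\le\pi$. For $L<T\le2L$ the minimum is at $\alpha=\pi/2$, $\beta=0$, and

$$\Lambda=\frac{3\pi}{4(L-\theta)+2\sqrt{L^2-2L\theta+4\theta^2}},\qquad\theta=T-L. \tag{4.1}$$

**Lemma 4.1.** (a) *There are an increasing piecewise linear homeomorphism $\phi$ of $\mathbb R$, with $\phi(0)=0$ and $\phi(t+L)=\phi(t)+\pi$, and a nonzero Lipschitz function $\chi$ on $[0,T]$, with $\chi(0)=\chi(T)=0$, such that*

$$\int_0^T\frac{\chi'^2+\Lambda^2\chi^2}{\phi'}\,dt=\int_0^T\phi'\chi^2\,dt. \tag{4.2}$$

(b) *For every $\Lambda_1>\Lambda$ there are $w_1,\dots,w_N\in C^\infty[0,T]$, each $w_i$ vanishing outside a closed interval $J_i\subset[0,T]$ of length less than $L$, such that*

$$\sum_iw_i^2=1,\qquad\sum_iw_i'^2\le\Lambda_1^2. \tag{4.3}$$

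**Proof.** Suppose first that $\theta<L$. Take a minimizing pair $a,b$ in (1.6). We may assume that their entries are nonnegative, since taking absolute values does not increase $\alpha$ or $\beta$. Call the two square roots $p$ and $q$, so that $p+q=\pi$.

Let $c=(c_0,\dots,c_n)$ be the curve on the unit sphere that goes from $(0,b)$ to $(a,0)$ during $[0,p]$, and from $(a,0)$ to $(b,0)$ during $[p,\pi]$, each time along the shortest arc at constant speed. Define

$$e(x+j\pi)=c_j(x)\qquad(0\le x\le\pi,\ 0\le j\le n),$$

and $e=0$ elsewhere. Then $e$ is continuous and nonnegative, and it vanishes outside $(0,\bar x)$, where $\bar x=n\pi+p$.

Let $\kappa$ be the $\pi$-periodic function equal to $\alpha/p$ on $(0,p)$ and to $\beta/q$ on $(p,\pi)$. We have $0\le\kappa<1$. Away from the break points $j\pi$ and $j\pi+p$,

$$e''=-\kappa^2e,\qquad\sum_{j\in\mathbb Z}e(x+j\pi)^2=1,\qquad\sum_{j\in\mathbb Z}e'(x+j\pi)^2=\kappa(x)^2. \tag{4.4}$$

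The first variation of $p+q$ with respect to $(a,b)$ is

$$\langle c'(p-)-c'(p+),(\delta a,0)\rangle+\langle c'(\pi-),(\delta b,0)\rangle-\langle c'(0+),(0,\delta b)\rangle .$$

By minimality this vanishes when $\delta a\perp a$ and $\delta b\perp b$. Since $c'\perp c$, it then vanishes for all $\delta a$, $\delta b$. This says that $e'$ has no jump in $(0,\bar x)$. Consequently $e$ is concave and positive there.

Let $\phi$ have slope $p/\theta$ on $(0,\theta)$ and slope $q/(L-\theta)$ on $(\theta,L)$, repeated periodically. Then

$$\phi(T)=\bar x,\qquad\phi'^2\,(1-\kappa(\phi)^2)=\Lambda^2. \tag{4.5}$$

If $\theta=L$, take instead $\bar x=(n+1)\pi$, $\kappa=1/(n+1)$, $\phi(t)=\pi t/L$, and $e(x)=\sqrt{2\kappa}\sin\kappa x$ on $[0,\bar x]$, extended by zero. Then (4.4) and (4.5) hold again.

(a) Take $\chi=e\circ\phi$. By (4.5), the substitution $x=\phi(t)$ reduces (4.2) to $\int e'^2\,dx=\int\kappa^2e^2\,dx$. This follows from (4.4) on integrating by parts.

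(b) Consider

$$G(x)=\sum_{j\ge0}\big[e'^2+(2-\kappa^2)e^2\big](x-j\pi).$$

We have $G=0$ for $x<0$, and $G=2$ for $x>\bar x-\pi$ by (4.4). We claim that $G$ is nondecreasing. Between break points in $(0,\bar x-\pi)$,

$$G'(x)=4(1-\kappa^2)\sum_{j\ge0}(ee')(x-j\pi)=-4(1-\kappa^2)\sum_{j\ge1}(ee')(x+j\pi).$$

By concavity, the first expression is nonnegative if $e'(x)\ge0$, and the second is nonnegative if $e'(x)\le0$.

It remains to check the jumps in $[0,\bar x-\pi]$. Put $J=e'(0+)^2$ and $\Phi(x)=\sum_{j\ge0}e(x-j\pi)^2\in[0,1]$. If $\theta<L$, the last identity in (4.4) shows that $\kappa^2$ jumps by $J$ at $j\pi$, hence by $-J$ at $j\pi+p$. The corresponding jumps of $G$ are $J(1-\Phi)$ and $J\Phi$. If $\theta=L$, every jump equals $J$. This proves the claim, so $m=dG$ is a positive measure on $[0,\bar x-\pi]$.

Define $v(x)\in L^2(m)$ by $v(x)(s)=\sin(x-s)\,1_{[0,\pi]}(x-s)$. Both $\|v(x)\|^2$ and $e(x)^2$ vanish for $x<0$ and solve

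$$k''+4k=2\big(G(x)-G(x-\pi)\big)$$

in the sense of distributions. Hence $\|v\|=e$, and almost everywhere

$$\|v'\|^2=G(x)-G(x-\pi)-\|v\|^2=e'^2+(1-\kappa^2)e^2 .$$

It follows that $v/e$ has norm one and speed $(1-\kappa^2)^{1/2}$. By (4.5), the curve $w^*=(v/e)\circ\phi$ has speed $\Lambda$ on $(0,T)$. Extend it continuously to $[0,T]$.

Divide $[0,T-L]$ into $N\ge2$ disjoint intervals $I_i$ of equal length $\varepsilon$, and set $w_i(t)=\|1_{\phi(I_i)}w^*(t)\|$. The vector $(w_i)$ has norm one and Lipschitz constant at most $\Lambda$. Each $w_i$ vanishes outside a subinterval of $[0,T]$ of length $L+\varepsilon<T$, and therefore at one or both of its endpoints. Hence $(w_i-4\Lambda\varepsilon)_+$ vanishes outside an interval of length $L-3\varepsilon$.

Extend these truncated functions by constants beyond $[0,T]$, and convolve with a nonnegative mollifier supported in $[-\varepsilon,\varepsilon]$. The supports in $[0,T]$ now lie in intervals of length $L-\varepsilon$. The Lipschitz constant has not increased, and the vector has moved by at most $\Lambda\varepsilon(4\sqrt N+1)$, which tends to zero as $N\to\infty$. Normalizing it gives (4.3) for large $N$. ∎

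## 5. The Wave Equation Below the Threshold

From now on we treat (1.5). Thus $\|y\|^2=\int(|\nabla y_1|^2+y_1^2+y_2^2)$ and $Ay=(y_2,\Delta y_1-y_1)$. We write $Py=y_2$, so that $B^*y=1_\omega Py$.

We recall a standard fact (see [G] and [DL]). Let $\mathcal G$ be the compact space of unit speed geodesics $\gamma\colon\mathbb R\to M$, and let $\xi_n^1,\dots,\xi_n^N$ tend weakly to zero in $E$. Along a subsequence, there is a real symmetric positive semidefinite matrix $(\nu_{jk})$ of measures on $\mathcal G$ such that $\langle\xi_n^j,\xi_n^k\rangle\to\nu_{jk}(\mathcal G)$ and

$$\int_0^T\vartheta(t)\,\langle b\,PS(t)\xi_n^j,PS(t)\xi_n^k\rangle\,dt\to\frac12\int_{\mathcal G}\int_0^T\vartheta(t)\,b(\gamma(t))\,dt\,d\nu_{jk}(\gamma) \tag{5.1}$$

for all real $\vartheta\in L^\infty(0,T)$ and $b\in C(M)$.

To obtain this form, put $D=(1-\Delta)^{1/2}$ and identify $y$ with $Dy_1+iy_2$. Then $S(t)=e^{-itD}$ and $P=\operatorname{Im}$. The matrix $(\nu_{jk})$ is the real part of the microlocal defect measure. Egorov's theorem gives (5.1), because the remaining term involves only the compact operator $\int\vartheta\,e^{-itD}be^{-itD}\,dt$.

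**Theorem 5.1.** *Let $0<L<T$ and $K<K_*$. Then every optimal control of* (1.1)–(1.2) *for equation* (1.5) *satisfies the maximum principle.*

**Proof.** Suppose not. Take $w_n$ from Lemma 2.1 and $\phi$, $\chi$ from Lemma 4.1. For scalar or $E$-valued $v$, write

$$I_0(v)=\int_0^T\phi'\|v\|^2\,dt,\qquad I_1(v)=\int_0^T\frac{\|v'\|^2}{\phi'}\,dt .$$

We estimate $I_1(v_n)$ from both sides, where $v_n=\chi w_n$.

Since $f=(0,g)$, inequality (2.3) gives $\|w_n'\|\le K\|PS(t)w_n\|$. The $w_n$ are uniformly Lipschitz, so they can be approximated, uniformly in $n$, by step functions on a fixed partition. Applying (5.1) with $b=1$ on each step, we find that $\|PS(t)w_n(t)\|^2\to\frac12$ in the weak-star topology of $L^\infty$. Therefore

$$\limsup_{n\to\infty}I_1(v_n)\le\int_0^T\frac{\chi'^2+\frac12K^2\chi^2}{\phi'}\,dt. \tag{5.2}$$

Next let $b(x)=\operatorname{dist}(x,M\setminus\omega)$ and $0<\delta<1$. There is a constant $C_\delta$ such that, for all $\gamma\in\mathcal G$ and all scalar $v\in H_0^1(0,T)$,

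$$(1-\delta)I_0(v)\le I_1(v)+C_\delta\int_0^Tb(\gamma(t))\,v(t)^2\,dt. \tag{5.3}$$

Otherwise compactness would give $\gamma$ and $v$ with $I_0(v)=1$, $I_1(v)\le1-\delta$, and $v(t)=0$ whenever $\gamma(t)\in\omega$. Each component of $\{v\ne0\}$ would have length at most $L$, so its image under $\phi$ would have length at most $\pi$. Wirtinger's inequality in the variable $\phi$ would then give $I_1(v)\ge I_0(v)$, a contradiction.

The functions $s_k(t)=\sin(k\pi\phi(t)/\phi(T))$ are orthogonal for both $I_0$ and $I_1$. Expand $v_n=\sum_ks_k\xi_n^k$, and let $v_n^N$ be the $N$th partial sum. Each coefficient $\xi_n^k$ tends weakly to zero. Moreover, uniformly in $n$,

$$I_1(v_n^N)\le I_1(v_n),\qquad I_0(v_n-v_n^N)=O(N^{-2}).$$

Restricted to the span of $s_1,\dots,s_N$, inequality (5.3) says that a certain matrix, continuous in $\gamma$, is positive semidefinite. Integrate it against $(\nu_{jk})$ and use (5.1). Along a subsequence,

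$$(1-\delta)I_0(v_n^N)\le I_1(v_n^N)+2C_\delta\int_0^T\|b^{1/2}PS(t)v_n^N\|^2\,dt+o(1).$$

By (2.4), the last integral is at most $o(1)+O(N^{-2})$. Also $I_0(v_n)=I_0(\chi)$. Letting $n\to\infty$, then $N\to\infty$, and then $\delta\to0$, we obtain

$$\limsup_{n\to\infty}I_1(v_n)\ge I_0(\chi).$$

Together with (5.2) and (4.2), this gives $K^2/2\ge\Lambda^2$, contrary to $K<K_*$. ∎

## 6. The Wave Equation Above the Threshold

In this section we assume $0<L<T$ and (1.8), and we fix $K_1>K_*$. In both examples, $U$ is the unit ball of $L^2(\omega)$, $y^0=0$, and $Y=\{0\}$. The idea is to pass the energy of a costate from one beam to the next, according to Lemma 4.1(b), before any beam carrying it reaches $\omega$.

**Lemma 6.1.** *There are a nonzero smooth function $\rho\ge0$, whose support $\Sigma$ is disjoint from $\bar\omega$, and functions $z_n,r_n\in C([0,T];E)$ supported in $\Sigma$, with $z_n'=Az_n+r_n$, such that the following holds. The formulas*

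$$R(t)y=(\langle y,r_n(t)\rangle)_{n\ge1},\qquad W(t)h=(\langle h,Pz_n(t)\rangle)_{n\ge1}$$

*define strongly continuous families of bounded operators from $E$ and from $L^2(M)$, respectively, into $\ell^2$. There is a strongly continuous family $V(t)\colon\ell^2\to L^2(M)$ with*

$$W(t)V(t)=I,\qquad\sup_t\|V(t)\|\,\sup_t\|R(t)\|<K_1. \tag{6.1}$$

**Proof.** Choose $\Lambda_1>\Lambda$ with $\sqrt2\Lambda_1<K_1$, and take $w_i$, $J_i$ from Lemma 4.1(b). By (1.8), there is a compact geodesic arc $\Gamma\subset M\setminus\bar\omega$ longer than every $J_i$. Translating its parameter gives $\gamma_i\in\mathcal G$ with $\gamma_i(J_i)\subset\Gamma$. Let $\rho=1$ near $\Gamma$.

Real parts of Gaussian beams [R] give weakly null sequences of unit vectors $\xi_n^i$ with two properties, both uniform in $t\in[0,T]$. The energy of $S(t)\xi_n^i$ outside a ball of any fixed radius about $\gamma_i(t)$ tends to zero, and $\|PS(t)\xi_n^i\|^2\to\frac12$. By thinning the sequences one after another, we also arrange that $\langle\xi_n^i,\xi_n^j\rangle$ and $\langle PS(t)\xi_n^i,PS(t)\xi_n^j\rangle$ tend to zero uniformly for $i\ne j$. Set

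$$z_n=\rho\sum_iw_i(t)S(t)\xi_n^i,\qquad r_n=\rho\sum_iw_i'(t)S(t)\xi_n^i+[\rho,A]\sum_iw_i(t)S(t)\xi_n^i .$$

The commutator $[\rho,A]y=(0,-2\nabla\rho\cdot\nabla y_1-y_1\Delta\rho)$ is bounded on $E$, and its coefficients vanish near $\Gamma$. Thus $z_n'=Az_n+r_n$ and, uniformly in $t$,

$$\|Pz_n(t)\|^2\to\tfrac12,\qquad\|r_n(t)\|\le\Lambda_1+o(1).$$

Both $Pz_n(t)$ and $r_n(t)$ tend weakly to zero, uniformly in $t$. Given $\varepsilon>0$, we may therefore pass to a subsequence for which the off-diagonal entries of their Gram matrices are at most $\varepsilon2^{-n-k}$ in absolute value. Discarding initial terms, we get

$$\|R(t)\|^2\le\Lambda_1^2+2\varepsilon,\qquad\|W(t)W(t)^*-\tfrac12I\|\le2\varepsilon .$$

We also require that the inner products of $r_n(t)$ and $Pz_n(t)$ with the first $n$ members of fixed dense sequences be at most $2^{-n}$ in absolute value. This makes $R$ and $W$ strongly continuous. The family $W^*$ is strongly continuous as well, as one sees on finite sequences. For small $\varepsilon$, take $V=W^*(WW^*)^{-1}$. ∎

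**Theorem 6.2.** *Assume $0<L<T$ and* (1.8), *and let $K_1>K_*$. There is a problem for* (1.5) *with $g$ linear in $y$, $K<K_1$, and $Y=\{0\}$, whose unique optimal control does not satisfy the maximum principle.*

**Proof.** Let $\mathcal N$ be the Hilbert space, normed by $\|z(T)\|$, of solutions of

$$z'=Az+R(t)^*V(t)^*Pz,\qquad B^*z(t)=0\quad(0\le t\le T). \tag{6.2}$$

Since $V^*W^*=I$, it contains every $z_n$ of Lemma 6.1. So it is infinite dimensional.

Choose pairs $(t_j,q_j)$ dense in $(0,T)\times H^1(M)$, with distinct $t_j$. Put

$$q(t)=\sum_j\varepsilon_j|t-t_j|\,q_j,\qquad(\mathcal Cz)(t)=\langle q(t),Pz(t)\rangle\quad(z\in\mathcal N),$$

where $\varepsilon_j>0$ and $\sum\varepsilon_j\|q_j\|_{H^1}$ is small. By (6.2), the function $\langle q_j,Pz(t)\rangle$ is $C^1$, with norm at most $C\|q_j\|_{H^1}\|z(T)\|$. Hence $\mathcal C$ is bounded into the Lipschitz functions, and compact into $C[0,T]$.

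The one-sided derivatives of $\mathcal Cz$ at $t_j$ differ by $2\varepsilon_j\langle q_j,Pz(t_j)\rangle$. So $\mathcal Cz=0$ implies $Pz\equiv0$, and then (6.2) gives $z=0$. Being compact and injective on an infinite-dimensional space, $\mathcal C$ has nonclosed range. Choose $h\in C[0,T]$ in the closure of the range but not in the range.

Let $\Psi=(\psi,0)$ with $0\ne\psi\in C_c^\infty(\omega)$, and define

$$g(t,y)=-V(t)R(t)y+\langle y,\Psi\rangle\,q(t),\qquad f_0=\|u\|^2+h(t)\langle y,\Psi\rangle .$$

By (6.1), $K<K_1$ when $q$ is small. For every trajectory and every $z\in\mathcal N$,

$$\langle y(T),z(T)\rangle=\int_0^T\langle y(t),\Psi\rangle\,(\mathcal Cz)(t)\,dt .$$

Thus $y(T)=0$ implies $\int h\langle y,\Psi\rangle\,dt=0$, and $\bar u=0$ is the unique optimal control.

Suppose that $\mu$ and $z(t)=(\zeta_1,\zeta_2)$ satisfy (1.3)–(1.4). Then $\zeta_2=0$ in $\omega$ and

$$z'=Az+R^*V^*Pz-k(t)\Psi,\qquad k=\mu h+\langle q,Pz\rangle .$$

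Elements of the range of $R^*$ are supported in $\Sigma$. In $(0,T)\times\omega$ the equation therefore reads $\partial_t\zeta_1=-k\psi$ and $(\Delta-1)\zeta_1=0$. It follows that $k(\Delta-1)\psi=0$, so $k=0$. Hence $z\in\mathcal N$ and $\mu h+\mathcal Cz=0$. This gives $\mu=0$ and $z=0$. ∎

To keep the linearization at $\bar u$ exactly controllable, we apply the term $-VRy$ only to a small tail of the sequence $Ry$. Cutting off coordinates according to the size of their tails is a device of Moulis [Mo]. Here it has to be done with Lipschitz constant close to one. Let $Q_n$ be the projection of $\ell^2$ onto the coordinates of index at least $n$.

**Lemma 6.3.** *For every $\varepsilon>0$ there are a $C^\infty$ map $\Theta\colon\ell^2\to\ell^2$ and a constant $C$ such that $\Theta(x)_n=x_n$ whenever $\|Q_nx\|\le1$, and, for all $x$, $h$, $N$,*

$$\|\Theta(x)\|\le\min(\|x\|,C),\qquad\|\Theta'(x)x\|\le C,\qquad\|Q_N\Theta'(x)h\|\le(1+\varepsilon)\|Q_Nh\|. \tag{6.3}$$

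**Proof.** Choose a smooth function $\sigma\colon\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ for large arguments, with $|s\sigma'(s)|\le\varepsilon/4$. Put $s_n=\|Q_nx\|^2$ and $\Theta(x)_n=\sigma(s_n)x_n$. Locally, $x-\Theta(x)$ has only finitely many nonzero coordinates, so $\Theta$ is smooth. Its derivative is

$$(\Theta'(x)h)_n=\sigma(s_n)h_n+2\sigma'(s_n)\langle Q_nx,h\rangle x_n .$$

The first two bounds in (6.3) follow because only a tail of $x$ of bounded norm contributes. For the third we use

$$\sum_{n\ge N,\ s_n>0}x_n^2\Big(\frac{\langle Q_nx,h\rangle}{s_n}\Big)^2\le4\|Q_Nh\|^2 .$$

For finitely supported $x$, this is the weighted Hardy inequality [C] with weights $x_n^2$ and the indices in reverse order. The general case follows by truncation and Fatou's lemma. ∎

**Theorem 6.4.** *Assume $0<L<T$ and* (1.8), *and let $K_1>K_*$. There is a problem for* (1.5) *with $K<K_1$ and $Y=\{0\}$, whose unique optimal control is $\bar u=0$, with $\bar y=0$, and which has the following properties.*

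(a) *The map $g(t,\cdot)$ is $C^\infty$ away from $0$, and $\|g(t,y)\|\le Ce^{-c/\|y\|}$ for some $c>0$. In particular, the linearization at $\bar u$ is exactly controllable in time $T$.*

(b) *The control $\bar u$ does not satisfy the maximum principle.*

**Proof.** Let $\eta(r)=\delta e^{-1/r}$ for $r>0$ and $\eta(r)=0$ for $r\le0$. Let $\tau\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $H\colon\ell^2\times[0,\infty)\to\ell^2$ by $H(x,0)=0$ and

$$H(x,r)_n=\tau(2^nr)\,\eta(r)\,\Theta(x/\eta(r))_n\qquad(r>0).$$

By (6.3),

$$\|H\|\le\min(\|x\|,C\eta(r)),\qquad\|\partial_rH\|\le C\big(\eta'(r)+\eta(r)/r\big),\qquad\|\partial_xH\,h\|\le(1+\varepsilon)\|Q_{N(r)}h\|, \tag{6.4}$$

where $N(r)\to\infty$ as $r\to0$.

The function $\varphi=(1-\Delta)^{-1}\rho$ is strictly positive, by the elliptic strong maximum principle. Put $\Psi=(\varphi,0)$, so that $\langle y,\Psi\rangle=\int\rho y_1$, and let $p=(2^{-n})_{n\ge1}$. Define

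$$g(t,y)=V(t)\big[-H(R(t)y,\|y\|)+\eta(\langle y,\Psi\rangle)\,p\big],\qquad f_0=\|u\|^2-\langle y,\Psi\rangle .$$

Choosing first $\varepsilon$ and then $\delta$ small, we get $K<K_1$ from (6.1) and (6.4). Property (a) is clear, and it gives $\partial_yg(t,0)=0$. The derivative is strongly continuous where $y\ne0$. It is also strongly continuous at $y=0$, by (6.4), because $\{R(t)\xi;\ 0\le t\le T\}$ is compact for each $\xi\in E$. So the standing hypotheses hold.

Let $y(t)$ be any trajectory, and put $x(t)=R(t)y(t)$. Since $B^*z_n=0$ and $WV=I$,

$$\langle y(T),z_n(T)\rangle=\int_0^T\big[x-H(x,\|y\|)\big]_n\,dt+2^{-n}\int_0^T\eta(\langle y,\Psi\rangle)\,dt. \tag{6.5}$$

We claim that the first integral vanishes for large $n$.

Suppose that $y(t_0)=0$. Write $y=y^u+y^g$, where the two terms vanish at $t_0$ and are driven by $1_\omega u$ and by $g(t,y(t))$, respectively. For $|t-t_0|<\operatorname{dist}(\Sigma,\omega)$, finite speed of propagation shows that $y^u(t)$ vanishes near $\Sigma$. For these $t$ we have $R(t)y=R(t)y^g$ and $\langle y,\Psi\rangle=\langle y^g,\Psi\rangle$, hence $\|g(t,y)\|\le C\|y^g\|$. Gronwall's inequality gives $y^g=0$, so $x=0$ near $t_0$.

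Consequently $\|y(t)\|\ge r_0>0$ on the closure of $\{t;\ x(t)\ne0\}$. Since $x([0,T])$ is compact, all large $n$ satisfy $2^nr_0\ge2$ and $\sup_t\|Q_nx(t)\|\le\eta(r_0)$. For such $n$, $H(x,\|y\|)_n=x_n$ at every time. This proves the claim.

By (6.5), $y(T)=0$ now forces $\langle y(t),\Psi\rangle\le0$ for all $t$. Therefore $\bar u=0$ is the unique optimal control.

Finally, (1.3)–(1.4) read $z'=Az+\mu\Psi$ and $B^*z=0$. Thus $z(t)=(0,-\mu\varphi)+S(t)\xi$ for some $\xi\in E$. For $0<s<T-L$ we have $B^*S(t)(S(s)\xi-\xi)=0$ on $[0,T-s]$. Observability in the time $T-s>L$ [RT], [BLR] gives $S(s)\xi=\xi$. Hence $A\xi=0$, so $\xi=0$. Then $\mu\varphi=0$ in $\omega$, and we conclude that $\mu=0$ and $z=0$. ∎

**Remark 6.5.** In Theorem 6.4, the reachable set of the linearization at $\bar u$ contains a neighborhood of $0$, because its controls of minimal $L^2$ norm have the form $B^*S(t)\xi$ and are bounded in time. So the hypothesis of [FF, Theorem 2.4] is satisfied by the constant sequence $u^n=\bar u$. Nevertheless the multipliers of [FF, Theorem 2.1] converge weakly to zero.

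**Remark 6.6.** By (4.1), $K_*$ tends to $\pi/(\sqrt2L)$ as $T$ decreases to $L$, so the threshold does not degenerate at the critical time. As $T\to\infty$ it tends to twice that value. We have not decided the case $K=K_*$. The examples are nonlocal in space and depend on time, and for narrower classes of nonlinearities the threshold may be larger.

## References

[BLR] C. Bardos, G. Lebeau, and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.*, **30** (1992), 1024–1065.

[BZ] N. Burq and M. Zworski, Geometric control in the presence of a black box, *J. Amer. Math. Soc.*, **17** (2004), 443–471.

[C] E. T. Copson, Note on series of positive terms, *J. London Math. Soc.*, **3** (1928), 49–51.

[DL] B. Dehman and G. Lebeau, Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, *SIAM J. Control Optim.*, **48** (2009), 521–550.

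[DO] M. Duprez and G. Olive, Compact perturbations of controlled systems, *Math. Control Relat. Fields*, **8** (2018), 397–410.

[DJ] S. Dyatlov and L. Jin, Semiclassical measures on hyperbolic surfaces have full support, *Acta Math.*, **220** (2018), 297–339.

[E] R. Eising, Between controllable and uncontrollable, *Systems Control Lett.*, **4** (1984), 263–264.

[FF] H. O. Fattorini and H. Frankowska, Necessary conditions for infinite-dimensional control problems, *Math. Control Signals Systems*, **4** (1991), 41–67.

[G] P. Gérard, Microlocal defect measures, *Comm. Partial Differential Equations*, **16** (1991), 1761–1794.

[LY] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[LiLZ] Z. Liao, Q. Lü, and X. Zhang, Observability of wave equations with time- and space-dependent potentials: a counterexample under GCC and a positive criterion on the disk, arXiv:2610.25327.

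[L] E. H. Lieb, On the lowest eigenvalue of the Laplacian for the intersection of two domains, *Invent. Math.*, **74** (1983), 441–448.

[LLZ] X. Liu, Q. Lü, and X. Zhang, Finite codimensional controllability and optimal control problems with endpoint state constraints, *J. Math. Pures Appl.*, **138** (2020), 164–203.

[LLZZ] X. Liu, Q. Lü, H. Zhang, and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[Mi] L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, *J. Funct. Anal.*, **218** (2005), 425–444.

[Mo] N. Moulis, Approximation de fonctions différentiables sur certains espaces de Banach, *Ann. Inst. Fourier*, **21** (1971), no. 4, 293–345.

[R] J. Ralston, Gaussian beams and the propagation of singularities, in *Studies in Partial Differential Equations*, pp. 206–248, MAA Studies in Mathematics, Vol. 23, 1982.

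[RT] J. Rauch and M. Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, *Indiana Univ. Math. J.*, **24** (1974), 79–86.
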